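\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}
\newcommand{\oH}{\overline{H}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\hh}{\widetilde{h}}
\newcommand{\hg}{\widehat{\gamma}_{1}}
\newcommand{\hp}{\widehat{p}}

\begin{document}

\begin{center}
{\Large\textbf{Gaussian approximation to the adapted Hill estimator}}

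{\Large\textbf{for serially dependent censored data}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent Brahimi, Meraghni and Necir approximated the adapted Hill estimator
of an independent censored sample by functionals of Brownian bridges. We prove
that their approximation holds, with the same bias and variance, when the
lifetimes and the censoring times are stationary sequences whose extremes do
not cluster at a common lag. No mixing is assumed, and both sequences may have
long memory. We only need bounds on pairwise tail correlations and a
qualitative unpredictability condition on one of the sequences. For strongly
mixing sequences, with no rate imposed, we also find the variance produced by
common clusters, and deduce that their absence is necessary. Two examples show
that unpredictability cannot be dropped and that our bound on the memory of
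the lifetimes is sharp.

\section{\textbf{Introduction}}

\noindent Let $(X_i)_{i\in\mathbb{Z}}$ and $(Y_i)_{i\in\mathbb{Z}}$ be two
strictly stationary sequences of positive random variables, independent of one
another, with continuous marginal distribution functions $F$ and $G$. The
second sequence censors the first, so that one observes $Z_i:=\min(X_i,Y_i)$
and $\delta_i:=\ind(X_i\le Y_i)$, for $1\le i\le n$. Throughout, the tails
$\oF:=1-F$ and $\oG:=1-G$ are regularly varying with indices $-1/\gamma_1<0$
and $-1/\gamma_2<0$. We put
\[
\gamma:=\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2},\qquad
p:=\frac{\gamma}{\gamma_1},\qquad q:=1-p .
\]
The tail $\oH=\oF\,\oG$ of $Z_i$ then has index $-1/\gamma$. The integers
$k=k_n$ always satisfy $k\to\infty$ and $k/n\to0$, and $h=h_n$ is the smallest
solution of $\oH(h)=k/n$. Let $Z_{1:n}\le\dots\le Z_{n:n}$ be the ordered
observations and $\delta_{[i:n]}$ the attached indicators, ties being broken
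in any way. The estimator of Hill (1975) was adapted to censoring by Beirlant
et al.\ (2007) and Einmahl et al.\ (2008) in the form
\[
\hg:=\frac{\widehat\gamma^{H}}{\hp},\qquad
\widehat\gamma^{H}:=\frac1k\sum_{i=1}^{k}\log\frac{Z_{n-i+1:n}}{Z_{n-k:n}},
\qquad \hp:=\frac1k\sum_{i=1}^{k}\delta_{[n-i+1:n]} .
\]

\noindent When both sequences are independent and identically distributed
(iid), Brahimi et al.\ (2015, Theorem 2.1) represented $Z_{n-k:n}$, $\hp$ and
$\hg$ jointly through a sequence of Brownian bridges, under second-order
conditions on $F$ and $G$. The increment approximation behind their argument
was proved in detail by Necir (2026). Later work deals with bias reduction
(Beirlant et al., 2016), Kaplan--Meier integrals (Beirlant et al., 2019; Bladt
and Rodionov, 2023) and Nelson--Aalen integrals valid for all $p$ (Necir et
al., 2026). The theorem of Bladt and Rodionov, which requires $p>1/2$ for
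their Hill-type estimator, already does without a second-order condition on
$G$. Heteroscedastic and multivariate samples are considered by Bladt and
Henningsen (2026) and Bladt (2026). We know of no limit theorem for $\hg$
under serial dependence.\medskip

\noindent For complete data, dependence has a long history. Hill's estimator
is asymptotically normal under mixing rates combined with conditions on
blocks, and its variance is then $\gamma_1^2(1+2\sum_{j\ge1}\chi_j)$, where
$\chi_j:=\lim_{t\to\infty}\PP(X_j>t\mid X_0>t)$; see Hsing (1991), Drees
(2000), Drees and Rootz\'en (2010) and Kulik and Soulier (2020). That
machinery could be applied to $(Z_i,\delta_i)$, but it would require the pair
to mix at a prescribed rate. Long memory has been handled within particular
models, as in Kulik and Soulier (2011).\medskip

\noindent We show that censoring makes mixing unnecessary. Our quantitative
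assumptions involve bivariate distributions only, through the tail
correlations
\[
a_j(t):=\sup_{x,y\ge t}
\frac{|\Cov(\ind(X_0>x),\ind(X_j>y))|}{\{\oF(x)\oF(y)\}^{1/2}}\in[0,1]
\]
and their analogues $b_j(t)$ for $(Y_i)$. We say that $(X_i)$ has
\emph{unpredictable extremes} if
\[
\lim_{m\to\infty}\limsup_{x\to\infty}\pi_m(x)=0,\qquad
\pi_m^2(x):=\frac{\Var\PP(X_m>x\mid X_0,X_{-1},\dots)}{\oF(x)},
\]
and likewise for $(Y_i)$. No rate is attached to this property. We use the
following conditions.

\begin{itemize}
\item $[\mathcal D_1]$: one of the following holds.
\begin{itemize}
\item[(a)] One of the two sequences is $m_0$-dependent for some $m_0\ge0$.
\item[(b)] For some $t_0$ and some real $s$,
\[
\sum_{j\ge1}j^{s}a_j^2(t_0)<\infty\quad\text{and}\quad
\sum_{j\ge1}j^{-s}b_j^2(t_0)<\infty .
\]
Moreover, $(Y_i)$ has unpredictable extremes if $s>0$, $(X_i)$ has if $s<0$,
and at least one of them has if $s=0$.
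\end{itemize}
\item $[\mathcal D_2]$: for every $j\ge1$,
$\PP(X_j>t\mid X_0>t)\,\PP(Y_j>t\mid Y_0>t)\to0$ as $t\to\infty$.
\end{itemize}

\noindent If one sequence is iid, both conditions hold whatever the other one
is. If both have unpredictable extremes, $[\mathcal D_1]$ allows
$a_j(t_0)=O(j^{-d_1})$ and $b_j(t_0)=O(j^{-d_2})$ with $d_1+d_2>1$, so neither
has to be summable. Condition $[\mathcal D_2]$ says that there is no lag at
which the extremes of both sequences cluster.\medskip

\noindent The proof exploits the factorisation
$\ind(Z_i>z)=\ind(X_i>z)\ind(Y_i>z)$. We show that a product of two
independent centred stationary sequences has a martingale approximation under
correlation conditions alone, as soon as one factor is unpredictable (Lemmas
\ref{L2} and \ref{L3}). The closest ideas known to us are the central limit
theorem of Hannan (1973) for weighted sums, which assumes summable
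projections, and that of Peligrad and Wu (2010) for Fourier transforms at
almost every frequency. The averaged conditional expectations are in the
spirit of Gordin and Peligrad (2011), and the positivity argument in Lemma
\ref{L2} is the classical majorant principle (Montgomery, 1994, Chapter 7).
Replacing the random threshold by a simpler one is a known device; see
Stupfler (2019) and Daouia et al.\ (2026). Here the substitute depends on the
censoring times.\medskip

\noindent Section 2 contains the results and examples, and Section 3 their
proofs. The lemmas are stated and proved in the Appendix.

\section{\textbf{Main results}}

\noindent We write the second-order condition on $F$ as follows: for some
$\tau_1\le0$ and all $x>0$,
\begin{equation}
\frac{\oF(tx)}{\oF(t)}=x^{-1/\gamma_1}\left\{1+A_1(t)
\frac{x^{\tau_1/\gamma_1}-1}{\gamma_1\tau_1}+o(A_1(t))\right\},\qquad
t\to\infty .\label{so}
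\end{equation}
Here $A_1(t)\to0$ has constant sign, or vanishes for an exact Pareto tail, and
the quotient is read by continuity at $\tau_1=0$. The same condition on $G$
involves $\gamma_2,\tau_2$ and $A_2$. The memory of the two sequences at the
threshold is measured by
\[
\rho_{1,n}:=\frac{1}{n\oF(h)}\sum_{j=0}^{n-1}a_j(h/2),\qquad
\rho_{2,n}:=\frac{1}{n\oG(h)}\sum_{j=0}^{n-1}b_j(h/2).
\]
Since $\oF(h)\oG(h)=k/n$, we have
\begin{equation}
k\rho_{1,n}=\oG(h)\sum_{j=0}^{n-1}a_j(h/2),\qquad
k\rho_{2,n}=\oF(h)\sum_{j=0}^{n-1}b_j(h/2).\label{krho}
\end{equation}
For a Brownian bridge $B_n$ and small $u\ge0$, we keep the notation of Brahimi
et al.\ (2015): with $\theta:=\PP(\delta_0=1)$,
\[
\mathbb B_n(u):=B_n(\theta)-B_n(\theta-pu),\quad
\widetilde{\mathbb B}_n(u):=-B_n(1-qu),\quad
\mathbb B_n^{*}:=\mathbb B_n+\widetilde{\mathbb B}_n .
\]

\begin{theorem}\label{T1}
Assume $[\mathcal D_1]$ and $\rho_{1,n}+\rho_{2,n}\to0$.

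\noindent(i) Then $\hg\to\gamma_1$ in probability.

\noindent(ii) Assume also $[\mathcal D_2]$, that $F$ satisfies \eqref{so} with
$\sqrt kA_1(h)=O(1)$, and that $k\rho_{1,n}\to0$. Then an extension of the
probability space carries Brownian bridges $B_n$ such that
\begin{equation}
\begin{split}
\sqrt k(\hg-\gamma_1)={}&\gamma_1\sqrt{\frac nk}\int_0^1
\mathbb B_n^{*}\Big(\frac kn u\Big)\frac{du}{u}
-\frac{\gamma_1}{p}\sqrt{\frac nk}\,\mathbb B_n\Big(\frac kn\Big)\\
&+\frac{\sqrt kA_1(h)}{1-p\tau_1}+\op(1).
\end{split}\label{r1}
\end{equation}

\noindent(iii) If, in addition, $G$ satisfies \eqref{so} with
$\sqrt kA_2(h)=O(1)$, and $k\rho_{2,n}\to0$, then the bridges may be chosen so
that we also have
\begin{align}
\sqrt k\Big(\frac{Z_{n-k:n}}{h}-1\Big)={}&\gamma\sqrt{\frac nk}\,
\mathbb B_n^{*}\Big(\frac kn\Big)+\op(1),\label{r2}\\
\sqrt k(\hp-p)={}&\sqrt{\frac nk}\Big\{q\mathbb B_n\Big(\frac kn\Big)
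-p\widetilde{\mathbb B}_n\Big(\frac kn\Big)\Big\}\label{r3}\\
&-pq\sqrt k\Big\{\frac{A_1(h)}{\gamma_1(1-p\tau_1)}
-\frac{A_2(h)}{\gamma_2(1-q\tau_2)}\Big\}+\op(1).\nonumber
\end{align}
\end{theorem}

\begin{corollary}\label{C1}
Under the assumptions of part (ii), if $\sqrt kA_1(h)\to\lambda$, then
\begin{equation}
\sqrt k(\hg-\gamma_1)\overset{d}{\to}
\mathcal N\Big(\frac{\lambda}{1-p\tau_1},\frac{\gamma_1^2}{p}\Big).\label{clt}
\end{equation}
\end{corollary}

\begin{remark}
By \eqref{krho}, all conditions on $\rho_{1,n}$ and $\rho_{2,n}$ hold, for
every $k$, when the tail correlations are summable. In particular, Theorem 2.1
of Brahimi et al.\ (2015) is the special case of two iid sequences. Part (ii)
asks neither $k\rho_{2,n}\to0$ nor a second-order condition on $G$. The
threshold may then fluctuate on a scale larger than $k^{-1/2}$ without
affecting $\hg$.
\end{remark}

\begin{remark}\label{Rex}
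The following statements are verified in Lemma \ref{L5}.

(a) Geometrically mixing positive recursions with a power tail, such as AR(1)
and squared ARCH(1), have summable tail correlations and unpredictable
extremes. Their extremes cluster. Yet under iid censoring the factor
$1+2\sum\chi_j$ of the complete-data theory is absent from \eqref{clt}, for
every $p<1$. The neglected variance is $O(\oG(h))$, so this effect may appear
slowly when $p$ is close to one.

(b) Let $(X_i)$ and $(Y_i)$ be increasing transforms of non-deterministic
Gaussian sequences with correlations $O(j^{-d_1})$ and $O(j^{-d_2})$, where
$d_1,d_2\in(0,1)$ and $d_1+d_2>1$. This includes fractional Gaussian noises
with long memory, which are not strongly mixing. All dependence conditions of
part (ii) hold if $k\log(n/k)=o(n^{d_1})$, a bound which does not involve
$d_2$.

(c) Let both sequences hold iid values over the intervals of stationary
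aperiodic renewal processes. Let $\omega_j$ and $\omega_j'$ be the
probabilities that $0$ and $j$ lie in the same interval. Then
$a_j(t)\le\omega_j$, $b_j(t)\le\omega_j'$, and both sequences are strongly
mixing with unpredictable extremes. In general $[\mathcal D_2]$ fails, and the
next theorem is needed, with $c_j=\omega_j\omega_j'$.
\end{remark}

\begin{theorem}\label{T2}
Make the assumptions of Theorem \ref{T1}(ii), except $[\mathcal D_2]$, and let
$\sqrt kA_1(h)\to\lambda$. Suppose that both sequences are strongly mixing, at
any rate, and that
\[
\PP(X_0>tx,X_j>ty)/\oF(t)\quad\text{and}\quad\PP(Y_0>tx,Y_j>ty)/\oG(t)
\]
converge as $t\to\infty$, for all $j\ge1$ and $x,y>0$. Then the limits
\[
c_j:=\lim_{t\to\infty}\PP(Z_j>t,\delta_j=1\mid Z_0>t,\delta_0=1)
\]
exist and are summable, and
\[
\sqrt k(\hg-\gamma_1)\overset{d}{\to}\mathcal N\Big(\frac{\lambda}{1-p\tau_1},
\ \frac{\gamma_1^2}{p}\Big\{1+2\sum_{j\ge1}c_j\Big\}\Big).
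\]
Moreover, \eqref{clt} holds if and only if $[\mathcal D_2]$ does.
\end{theorem}

\noindent Thus only clusters of \emph{uncensored} exceedances enter the
variance, and these are observed. Put
$\widehat c_j:=(k\hp)^{-1}\sum_{i=1}^{n-j}\delta_i\delta_{i+j}
\ind(\min(Z_i,Z_{i+j})>Z_{n-k:n})$.

\begin{corollary}\label{C2}
Under the assumptions of Theorem \ref{T2}, let $\lambda=0$ and
$k\rho_{2,n}\to0$. If $J_n\to\infty$ and $J_nk/n\to0$, then
\[
\Big(\frac{k\hp}{1+2\sum_{j=1}^{J_n}\widehat c_j}\Big)^{1/2}\,
\frac{\hg-\gamma_1}{\hg}\overset{d}{\to}\mathcal N(0,1).
\]
\end{corollary}

\begin{theorem}\label{T3}
Let $\oF(x)=\oG(x)=1/x$ for $x\ge1$, and $k=\lfloor\sqrt n\rfloor$.

\noindent(i) There are two pairwise independent stationary sequences for which
\eqref{r1} and \eqref{r2} fail. They satisfy every assumption of Theorem
\ref{T1} except unpredictability.

\noindent(ii) There are a stationary $(X_i)$ and an iid $(Y_i)$ with
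$k\rho_{1,n}=O(1)$ for which \eqref{r1} fails.
\end{theorem}

\section{\textbf{Proofs}}

\noindent The letter $C$ denotes constants that do not depend on $n$. We write
$a_j=a_j(t_0)$ and $b_j=b_j(t_0)$, with any $t_0$ in case (a), and take $n$ so
large that $h/2\ge t_0$. By the Cauchy--Schwarz inequality, $[\mathcal D_1]$
implies
\begin{equation}
\sum_{j\ge0}a_jb_j<\infty .\label{ab}
\end{equation}
This is all we use of $[\mathcal D_1]$ outside Lemma \ref{L3}. The
independence of the two sequences gives
\begin{equation}
\PP(Z_0>h/2,Z_j>h/2)\le C\frac kn\{a_j(h/2)+\oF(h)\}\{b_j(h/2)+\oG(h)\}.
\label{joint}
\end{equation}
Define three functions, equal to zero outside $(1,\infty)^2$, by
\[
\psi_1(x,y):=1,\qquad\psi_2(x,y):=\ind(x\le y),\qquad
\psi_3(x,y):=\log\min(x,y),
\]
and set $\psi_*:=\psi_3-\gamma_1\psi_2$. The sums
$S_r(z):=\sum_{i=1}^n\psi_r(X_i/z,Y_i/z)$, $r=1,2,3$, are non-increasing in
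$z$. With $T:=Z_{n-k:n}$, we have
\begin{equation}
T\le z\iff S_1(z)\le k,\qquad S_2(T)\le k\hp\le S_2(T-),\qquad
k\widehat\gamma^H=S_3(T),\label{basic}
\end{equation}
and $S_3(z)=\int_z^\infty S_1(v)\,dv/v$. Let $\cY$ be the $\sigma$-field
generated by all the $Y_i$, and $\oG_n$ the empirical tail of
$Y_1,\dots,Y_n$. The conditional means $\tS_r(z):=\EE[S_r(z)\mid\cY]$ are
\[
\tS_1(z)=n\oF(z)\oG_n(z),\qquad\tS_2(z)=n\int_z^\infty\oG_n\,dF,\qquad
\tS_3(z)=\int_z^\infty\tS_1(v)\frac{dv}v .
\]
For a function $\psi$ vanishing outside $(1,\infty)^2$, put
\[
W_n(\psi):=\frac1{\sqrt k}\sum_{i=1}^n
\big\{\psi(X_i/h,Y_i/h)-\EE[\psi(X_i/h,Y_i/h)\mid\cY]\big\}.
\]
For an integer $M\ge2$ and $x,y>1$, let $[x]:=\min(M,\lceil Mx\rceil/M)$ and
$\psi^M(x,y):=\psi([x],[y])$, with $\psi^M=0$ elsewhere. This is a
\emph{step function}, by which we mean a finite linear combination of
functions $\ind(x>x')\ind(y>y')$ with $x',y'\ge1$.

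Finally, let $\Pi$ be the law on $(1,\infty)^2$ with survival function
$x^{-1/\gamma_1}y^{-1/\gamma_2}$. Under $\Pi$, $\psi_2$ is Bernoulli with mean
$p$, $\psi_3$ is exponential with mean $\gamma$, and they are independent. If
$\psi$ is $\Pi$-almost everywhere continuous and bounded by a polynomial in
$\log x$, then regular variation and Potter's bounds give
\begin{equation}
\EE\psi(X_0/t,Y_0/t)/\oH(t)\to\int\psi\,d\Pi,\qquad t\to\infty .\label{mean}
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

\emph{Step 1: consistency.} For $v\ge h/2$ we have
$\Var\oG_n(v)\le C\oG(h)^2\rho_{2,n}$. By monotonicity it follows that
\begin{equation}
\sup_{y\ge1/2}\big|\oG_n(hy)/\oG(h)-y^{-1/\gamma_2}\big|=\op(1).\label{lln}
\end{equation}
By integration it also follows that, for non-random $z\ge h/2$,
\begin{equation}
\EE|\tS_r(z)-\EE S_r(z)|\le Ck\sqrt{\rho_{2,n}},\qquad r=1,2,3.\label{ymain}
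\end{equation}
Lemma \ref{L1}, with $J=0$, shows that
$\EE\{S_r(z)-\tS_r(z)\}^2\le Ck(1+k\rho_{1,n})=o(k^2)$. With \eqref{mean}, we
obtain, for each $x\ge1/2$,
\begin{equation}
S_r(hx)/k\overset{\PP}{\to}x^{-1/\gamma}\int\psi_r\,d\Pi .\label{first}
\end{equation}
Now \eqref{basic} and monotonicity give $T/h\to1$, $\hp\to p$ and
$\widehat\gamma^H\to\gamma$ in probability. This proves (i).\medskip

\noindent\emph{Step 2: change of threshold.} Assume now that $k\rho_{1,n}\to0$,
and let $z\ge h/2$ be $\cY$-measurable. Lemma \ref{L1} with $J=0$ gives
\begin{equation}
\EE\{S_r(z)-\tS_r(z)\}^2\le Ck,\label{F1}
\end{equation}
with $C$ independent of $z$. If moreover $z/h\to1$ in probability, then
\begin{equation}
S_r(z)-\tS_r(z)=\sqrt k\,W_n(\psi_r)+\op(\sqrt k).\label{F2}
\end{equation}
To see this, apply Lemma \ref{L1} to $f(x,y)=\psi_r(x/z,y/z)-\psi_r(x/h,y/h)$.
The sum $\sum_i\EE[f^2(X_i,Y_i)\mid\cY]$ is at most $|\tS_1(z)-\tS_1(h)|$ for
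$r=1,2$, and at most $\tS_1(h/2)\log^2(z/h)$ for $r=3$. Both bounds are
$\op(k)$ by \eqref{lln}. Then \eqref{F2} follows from the conditional
Chebyshev inequality, on letting $n\to\infty$ and then $J\to\infty$.

Define the $\cY$-measurable levels
\[
\hh:=\inf\{z:\tS_1(z)\le k\},\qquad z_x:=\hh e^{x/\sqrt k},\quad x\in\mathbb R.
\]
By \eqref{lln}, $\hh/h\to1$ in probability, so we may ignore the event
$z_x<h/2$. Recall that \eqref{so} holds locally uniformly and that $|A_1|$ is
regularly varying unless it vanishes. Recall also that, for large $t$ and all
$x\ge1$,
\begin{equation}
|e_t(x)|\le C|A_1(t)|x^{-1/(2\gamma_1)},\qquad
e_t(x):=\oF(tx)/\oF(t)-x^{-1/\gamma_1};\label{drees}
\end{equation}
see de Haan and Ferreira (2006, Theorem 2.3.9 and page 161). As
$\sqrt kA_1(h)=O(1)$, we have, for fixed $x$,
\begin{equation}
\frac{\oF(z_x)}{\oF(\hh)}=1-\frac{x+\op(1)}{\gamma_1\sqrt k}.\label{loc}
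\end{equation}
Since $\tS_1(\hh)\le k\le\tS_1(\hh-)$ and $\oG_n$ is non-increasing, this
yields, for $x>0$,
\[
\tS_1(z_x)\le k-\sqrt k\,\frac{x+\op(1)}{\gamma_1},\qquad
\tS_1(z_{-x})\ge k+\sqrt k\,\frac{x+\op(1)}{\gamma_1}.
\]
By \eqref{basic} and \eqref{F1},
$\limsup_n\PP(T\notin(z_{-x},z_x])\le C/x^2$. Hence
$\sqrt k\log(T/\hh)=\Op(1)$.

Next, \eqref{F2}, \eqref{lln} and \eqref{loc} give, for fixed $x$,
\begin{equation}
S_2(z_x)-S_2(\hh)=-n\int_{\hh}^{z_x}\oG_n\,dF+\op(\sqrt k)
=-\frac{x\sqrt k}{\gamma_1}+\op(\sqrt k).\label{S2loc}
\end{equation}
The left side is monotone in $x$, so \eqref{S2loc} holds uniformly on compact
sets. By \eqref{basic},
\begin{equation}
k\hp=S_2(\hh)-\frac k{\gamma_1}\log\frac T{\hh}+\op(\sqrt k).\label{kp}
\end{equation}
On the other hand, \eqref{first} shows that $S_1(v)/k\to1$ in probability,
uniformly for $v$ between $T$ and $\hh$. Therefore
\[
k\widehat\gamma^H=S_3(\hh)-\int_{\hh}^TS_1(v)\frac{dv}v
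=S_3(\hh)-k\log\frac T{\hh}+\op(\sqrt k).
\]
The terms in $\log(T/\hh)$ cancel in $k\widehat\gamma^H-\gamma_1k\hp$. Using
\eqref{F2} once more, we get
\begin{equation}
k\hp\,(\hg-\gamma_1)=\sqrt k\,W_n(\psi_*)+\tS_3(\hh)-\gamma_1\tS_2(\hh)
+\op(\sqrt k).\label{prelin}
\end{equation}

\noindent\emph{Step 3: the bias.} For every $t$,
\[
\tS_3(t)-\gamma_1\tS_2(t)=\oF(t)\sum_{i:\,Y_i>t}g_t(Y_i/t),\qquad
g_t(y):=\int_1^ye_t(v)\frac{dv}v+\gamma_1e_t(y).
\]
By \eqref{so} and \eqref{drees}, $g_t=A_1(t)\{g+o(1)\}$ uniformly on
$[1,\infty)$, where $g(1)=0$ and
$g'(y)=\gamma_1^{-1}y^{(\tau_1-1)/\gamma_1-1}$. Integration by parts and
\eqref{lln} then give
\begin{equation}
\tS_3(\hh)-\gamma_1\tS_2(\hh)
=kA_1(h)\Big\{\int_1^\infty g'(y)y^{-1/\gamma_2}dy+\op(1)\Big\},\label{bias}
\end{equation}
and the integral equals $p/(1-p\tau_1)$. Since $W_n(\psi_*)=\Op(1)$ by
\eqref{F1}, we obtain from \eqref{prelin}
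\begin{equation}
\sqrt k(\hg-\gamma_1)=\frac1pW_n(\psi_*)+\frac{\sqrt kA_1(h)}{1-p\tau_1}
+\op(1).\label{lin}
\end{equation}

\noindent\emph{Step 4: the other two statistics.} Make the additional
assumptions of (iii), and put $h_x:=he^{x/\sqrt k}$. The second-order
conditions and \eqref{ymain} give
$\tS_1(h_x)=k-x\sqrt k/\gamma+\op(\sqrt k)$. Hence
$\sqrt k\log(\hh/h)=\op(1)$ and, by \eqref{F2},
\[
S_1(h_x)=k+\sqrt k\{W_n(\psi_1)-x/\gamma\}+\op(\sqrt k).
\]
This holds uniformly on compact sets, by monotonicity. So \eqref{basic} yields
\begin{equation}
\sqrt k(T/h-1)=\sqrt k\log(T/h)+\op(1)=\gamma W_n(\psi_1)+\op(1).\label{linT}
\end{equation}
By \eqref{S2loc} we may replace $\hh$ by $h$ in \eqref{kp}. With
$p_n:=\EE S_2(h)/k$ and \eqref{ymain}, we get
\begin{equation}
\sqrt k(\hp-p_n)=W_n(\psi_2-p\psi_1)+\op(1).\label{linp}
\end{equation}
Let $m_n:=\EE S_3(h)/k$. We repeat the computation \eqref{bias} with $(h,\oG)$
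in place of $(\hh,\oG_n)$, and then with $F$ and $G$ exchanged. This gives
\[
m_n-\gamma_1p_n=\frac{pA_1(h)}{1-p\tau_1}+o(k^{-1/2}),\qquad
m_n-\gamma_2(1-p_n)=\frac{qA_2(h)}{1-q\tau_2}+o(k^{-1/2}).
\]
Subtract and use $(\gamma_1+\gamma_2)^{-1}=q/\gamma_1=p/\gamma_2$. We find
that $\sqrt k(p_n-p)$ is the bias term of \eqref{r3}, up to $o(1)$.\medskip

\noindent\emph{Step 5: the Gaussian limit.} So far we have not used
$[\mathcal D_2]$ or unpredictability. Let $\psi$ be a linear combination of
$\psi_1,\psi_2,\psi_3$. Then $\psi^M\to\psi$ off the diagonal, and
$|\psi^M(x,y)|\le C(1+\log x)$ on $(1,\infty)^2$. Lemma \ref{L1} and
\eqref{mean} give, for every $J$,
\[
\limsup_n\EE W_n^2(\psi-\psi^M)\le(2J+1)\int(\psi-\psi^M)^2d\Pi
+C\sum_{j>J}a_jb_j ,
\]
with $C$ independent of $M$ and $J$. Consequently
\begin{equation}
\lim_{M\to\infty}\limsup_n\EE W_n^2(\psi-\psi^M)=0.\label{step}
\end{equation}
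Put $\eta_i:=\psi^M(X_i/h,Y_i/h)$. As $(\psi^M)^2$ is a step function, Lemma
\ref{L1} and \eqref{lln} show that
\begin{equation}
\frac1k\sum_{i=1}^n\eta_i^2\overset{\PP}{\to}\int(\psi^M)^2d\Pi .\label{lag0}
\end{equation}
For $j\ge1$, $[\mathcal D_2]$ gives
$(n/k)\EE|\eta_0\eta_j|\le C\,\PP(Z_j>h\mid Z_0>h)\to0$. Thus Lemma \ref{L3}
applies to $\psi^M$ with $\kappa_j=0$ for $j\ge1$. By \eqref{step},
$W_n(\psi)$ converges in law to $\mathcal N(0,\int\psi^2d\Pi)$. By the
Cram\'er--Wold device,
\[
\big(\gamma W_n(\psi_1),\,W_n(\psi_2-p\psi_1),\,p^{-1}W_n(\psi_*)\big)
\overset d\to\mathcal N(0,\Sigma),\quad
\Sigma:=\begin{pmatrix}\gamma^2&0&0\\0&pq&-\gamma_1q\\
0&-\gamma_1q&\gamma_1^2/p\end{pmatrix}.
\]

The vector of Gaussian terms in \eqref{r2}, \eqref{r3} and \eqref{r1} has the
same limit. Indeed, near zero $\mathbb B_n^*$ has the covariance of a Brownian
bridge. It is independent of
$q\mathbb B_n-p\widetilde{\mathbb B}_n=\mathbb B_n-p\mathbb B_n^*$, whose
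variance at $u$ is $pqu$. The Gaussian term of \eqref{r1} is the sum of
$-\gamma_1/p$ times that of \eqref{r3} and of
\[
\gamma_1\sqrt{\frac nk}\int_0^1
\{\mathbb B_n^*(ku/n)-u\mathbb B_n^*(k/n)\}\frac{du}{u}.
\]
The latter has variance $\gamma_1^2$ and is independent of
$\mathbb B_n^*(k/n)$.

By Skorokhod's representation, applied to the two sequences of vectors
interlaced, they can be coupled so that their difference tends to zero in
probability. The transfer theorem realises this coupling, together with the
whole bridge $B_n$, on an extension of the original space (Kallenberg, 2002,
Theorems 4.30 and 6.10). Now \eqref{lin}, \eqref{linT} and \eqref{linp} give
(ii) and (iii). Corollary \ref{C1} is read off from $\Sigma$.\hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}

Relations \eqref{lin}, \eqref{step} and \eqref{lag0} remain valid. The two
limits assumed in the theorem are the survival functions of measures $\mu_j$
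and $\mu_j'$ on $(0,\infty)^2$. These are homogeneous of orders $-1/\gamma_1$
and $-1/\gamma_2$, and their margins have no atoms. Moreover,
\begin{equation}
\mu_j\big((x,\infty)\times(x',\infty)\big)\le a_j(xx')^{-1/(2\gamma_1)},\qquad
\mu_j'\big((1,\infty)^2\big)\le b_j .\label{mub}
\end{equation}
Put $\kappa_0(\psi):=\int\psi^2d\Pi$ and, for $j\ge1$,
\[
\kappa_j(\psi):=\iint\psi(x,y)\psi(x',y')\,d\mu_j(x,x')\,d\mu_j'(y,y').
\]
For $\eta_i:=\psi_*^M(X_i/h,Y_i/h)$ we have
$(n/k)\EE\eta_0\eta_j\to\kappa_j(\psi_*^M)$. By Lemma \ref{L4}, the hypothesis
of Lemma \ref{L3} holds with these limits. By \eqref{mub},
$|\kappa_j(\psi_*^M)|\le Ca_jb_j$ uniformly in $M$. Dominated convergence and
\eqref{step} therefore give
\[
W_n(\psi_*)\overset d\to
\mathcal N\Big(0,\ \kappa_0(\psi_*)+2\sum_{j\ge1}\kappa_j(\psi_*)\Big),
\qquad\kappa_0(\psi_*)=p\gamma_1^2 .
\]
We claim that, for $y,y'>1$,
\begin{equation}
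\int\psi_*(x,y)\psi_*(x',y')\,d\mu_j(x,x')
=\gamma_1^2\,\mu_j\big((1,y]\times(1,y']\big).\label{ident}
\end{equation}
By homogeneity, $\mu_j$ is a mixture of the images of $e^{-u/\gamma_1}du$
under the maps $u\mapsto(we^u,w'e^u)$, with $w,w'>0$. It suffices to check
\eqref{ident} on one such ray. Let $I_1(u):=\ind(1<we^u\le y)$,
$I_2(u):=\ind(1<w'e^u\le y')$ and $L_i(u):=\int_{-\infty}^uI_i$. The integrand
is
\[
(L_1-\gamma_1I_1)(L_2-\gamma_1I_2)=L_1L_2-\gamma_1(L_1L_2)'+\gamma_1^2I_1I_2 .
\]
After multiplication by $e^{-u/\gamma_1}$, the first two terms form the
derivative of $-\gamma_1L_1L_2e^{-u/\gamma_1}$, which vanishes at $\pm\infty$.
This proves \eqref{ident}.

The boundary of the set $\{1<x\le y,\ 1<x'\le y'\}$ is
$\mu_j\otimes\mu_j'$-null. Hence $c_j$ exists, and the measure of this set is
$pc_j$. Thus $\kappa_j(\psi_*)=p\gamma_1^2c_j$, and \eqref{lin} gives the
stated limit.

Finally, let $\chi_j=\mu_j((1,\infty)^2)$ and $\chi_j'=\mu_j'((1,\infty)^2)$.
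For every $v>1$,
\[
\mu_j\big((1,v]^2\big)\,v^{-1/\gamma_2}\chi_j'\le pc_j\le\chi_j\chi_j'
\le a_jb_j .
\]
So all $c_j$ vanish exactly when all $\chi_j\chi_j'$ do, which is
$[\mathcal D_2]$.\hfill$\Box$

\subsection{Proof of Corollary \ref{C2}}

By Lemma \ref{L4}, for $x\ge1/2$,
\[
\frac1k\sum_{i=1}^{n-j}\delta_i\delta_{i+j}\ind(\min(Z_i,Z_{i+j})>hx)
\overset\PP\to pc_jx^{-1/\gamma}.
\]
As $T/h\to1$ and $\hp\to p$, monotonicity gives $\widehat c_j\to c_j$ in
probability, for each $j$. By \eqref{joint} and \eqref{krho},
\[
\EE\Big[\ind(T\ge h/2)\,\hp\sum_{J<j\le J_n}\widehat c_j\Big]
\le C\Big\{\sum_{j>J}a_jb_j+k\rho_{1,n}+k\rho_{2,n}+\frac{J_nk}{n}\Big\}.
\]
Letting $n\to\infty$ and then $J\to\infty$, we get
$\sum_{j\le J_n}\widehat c_j\to\sum_jc_j$ in probability. Slutsky's lemma
completes the proof.\hfill$\Box$

\subsection{Proof of Theorem \ref{T3}}

Here $\gamma_1=1$, $p=1/2$ and $h^2=n/k$, and \eqref{r1} would imply
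$\sqrt k(\hg-1)\to\mathcal N(0,2)$ in law.\medskip

\noindent(i) We use random rotations, a familiar source of counterexamples to
the central limit theorem under pairwise independence (see Janson, 1988). Let
$\xi_1,\dots,\xi_4$ be independent and uniform on $(0,1)$, and put
\[
1/X_i:=\xi_1+i\xi_2\bmod1,\qquad1/Y_i:=\xi_3+i\xi_4\bmod1 .
\]
Both sequences are stationary and pairwise independent. Hence $a_j=b_j=0$ for
$j\ge1$, $[\mathcal D_2]$ holds, and Steps 1--4 above apply. The
Erd\H os--Tur\'an--Koksma inequality (Drmota and Tichy, 1997, Theorem 1.21)
bounds $\sup_z|S_1(z)-n\oH(z)|$ by
\[
C+C\sum_{0<\max(|l|,|l'|)\le n}\frac{1}{(1+|l|)(1+|l'|)}
\Big|\sum_{j=1}^ne^{2\pi\mathrm ij(l\xi_2+l'\xi_4)}\Big| .
\]
Each $l\xi_2+l'\xi_4$ is uniform modulo one, so each modulus has mean
$O(\log n)$, and the whole bound has mean $O(\log^3n)$. It follows that
\[
\EE|S_3(h)-\EE S_3(h)|\le\int_h^\infty\min(C\log^3n,2nv^{-2})\frac{dv}v
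=O(\log^4n).
\]
With \eqref{ymain}, we conclude that $W_n(\psi_1)$ and $W_n(\psi_3)$ are
$\op(1)$. By \eqref{linT}, \eqref{r2} fails. By \eqref{lin},
$\sqrt k(\hg-1)=-2W_n(\psi_2-\psi_1/2)+\op(1)$. Pairwise independence gives
$\limsup_n4\EE W_n^2(\psi_2-\psi_1/2)\le1$. Every limit law of
$\sqrt k(\hg-1)$ thus has second moment at most $1$, and \eqref{r1}
fails.\medskip

\noindent(ii) Let $(\xi_i)$ be a stationary standard Gaussian sequence with
correlations $(1+|j|)^{-1/2}$, and $\sigma_i:=\operatorname{sign}\xi_i$. By
the arcsine formula, $\EE\sigma_0\sigma_j=O(j^{-1/2})$, and the sequence
$\sigma_i-\sqrt{2/\pi}\,\xi_i$ has covariances $O(j^{-3/2})$. Hence
$\sqrt k\,\overline\sigma_n$, where
$\overline\sigma_n:=n^{-1}\sum_{i\le n}\sigma_i$, has a non-degenerate centred
normal limit. Given $\sigma=(\sigma_i)$, let the $X_i$ be independent with
\[
\PP(X_i>x\mid\sigma)=x^{-1}\big(1+\tfrac12\sigma_i\sin\log x\big),\qquad x\ge1.
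\]
This law has density $1+\sigma_iw(x)$ with respect to $F$, where $|w|\le1$.
The margin is $F$, and $a_j(t)\le Cj^{-1/2}/t$ for $j,t\ge1$. So
$k\rho_{1,n}\le h^{-1}+Ch^{-2}\sqrt n=O(1)$. Let $(Y_i)$ be iid.

In deriving \eqref{lin}, we used $k\rho_{1,n}\to0$ only through \eqref{F1},
which still holds, and through \eqref{F2} for $r=2,3$, which we now check. On
the event $|\log(z/h)|\le\epsilon$, the function $f$ introduced after
\eqref{F2} satisfies
$\int|f(x,y)|\,dF(x)\le C\epsilon\oF(h)\ind(y>h/2)$. The off-diagonal part of
$\Var(\sum_if(X_i,Y_i)\mid\cY)$ is then at most
\[
C\epsilon^2\oF(h)^2\sum_{i\ne i'}|\EE\sigma_i\sigma_{i'}|\,
\ind(Y_i>h/2,Y_{i'}>h/2).
\]
This has mean $O(\epsilon^2(k/n)^2n^{3/2})=O(\epsilon^2k)$, and the diagonal
part is $\op(k)$ as before. So \eqref{F2} holds for $r=2,3$, and \eqref{lin}
follows.

Let $\eta_i:=\psi_*(X_i/h,Y_i/h)$. Then $\EE[\eta_i\mid\cY]=0$, and
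\[
\EE[\eta_i\mid\sigma]=\frac{\sigma_i}2\int_h^\infty v^{-3}\cos(\log v)\,dv
=\frac{k\sigma_i}{2n}\beta_n,\qquad
\beta_n:=\operatorname{Re}\frac{h^{\mathrm i}}{2-\mathrm i}.
\]
Therefore
\[
\sqrt k(\hg-1)=\frac2{\sqrt k}\sum_{i=1}^n(\eta_i-\EE[\eta_i\mid\sigma])
+\beta_n\sqrt k\,\overline\sigma_n+\op(1).
\]
Given $\sigma$, the first term is a sum of independent variables. Since
$\overline\sigma_n\to0$, Lyapunov's theorem shows that its conditional law
tends to $\mathcal N(0,2)$. Along a subsequence $\beta_n\to1/\sqrt5$, and the
limit is then normal with variance larger than $2$.\hfill$\Box$\medskip

\noindent\textbf{Concluding notes}\medskip

\noindent The Gaussian approximation of the adapted Hill estimator does not
rest on independence of the observations. It survives clusters in either
sequence and long memory in both, and common clusters change the variance by a
factor that can be estimated. We have kept the independence between the two
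sequences, and we give no rate for the remainders. When $k\rho_{1,n}$ does not
tend to zero, the memory of the lifetimes can enter the limit, as Theorem
\ref{T3} shows. We have not described that regime in general.

\section{\textbf{Appendix}}

\begin{lemma}\label{L1}
Let $f(x,y)=\int\ind(x>v)\,\nu_y(dv)$, where the signed measures $\nu_y$ may
depend measurably on $\cY$. Assume that they are carried by $[h/2,\infty)$,
vanish for $y\le h/2$, and satisfy $\int\oF^{1/2}d|\nu_y|\le K\oF(h)^{1/2}$.
Then, for every $J\ge0$,
\[
\Var\Big(\sum_{i=1}^nf(X_i,Y_i)\,\Big|\,\cY\Big)
\le(2J+1)\sum_{i=1}^n\EE[f^2(X_i,Y_i)\mid\cY]+K^2k\,\Gamma_{n,J},
\]
where $\Gamma_{n,J}$ does not depend on $f$ and
$\EE\Gamma_{n,J}\le C\{\sum_{j>J}a_jb_j+k\rho_{1,n}\}$. The functions
$\psi_r(x/z,y/z)$, $z\ge h/2$, and $\psi_r^M(x/h,y/h)$ are of this form, with
$K$ independent of $n$, $z$ and $M$.
\end{lemma}

\begin{proof}
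The covariances at lags up to $J$ are bounded by the Cauchy--Schwarz
inequality, which gives the first term. At lag $j$, integrating the definition
of $a_j(h/2)$ against $\nu_{Y_i}\otimes\nu_{Y_{i+j}}$ bounds the conditional
covariance by $K^2\oF(h)a_j(h/2)\ind(Y_i>h/2,Y_{i+j}>h/2)$. So we may take
\[
\Gamma_{n,J}:=\frac{2\oF(h)}k\sum_{J<j<n}a_j(h/2)
\sum_{i=1}^{n-j}\ind(Y_i>h/2,Y_{i+j}>h/2).
\]
Its mean is bounded as stated, by \eqref{krho} and the inequality
\[
\PP(Y_0>h/2,Y_j>h/2)\le C\oG(h)\{b_j+\oG(h)\}.
\]

For $\psi_r(x/z,y/z)$ and $y>z$, the measure $\nu_y$ is a unit mass at $z$ if
$r=1$, the difference of unit masses at $z$ and $y$ if $r=2$, and $dv/v$ on
$(z,y)$ if $r=3$. For $\psi_1^M$ and $\psi_2^M$ it has at most two atoms, of
mass $\pm1$. For $\psi_3^M$ it has atoms of mass at most $1/l$ at the points
$hl/M$, $l\ge M$. In each case Potter's bound
$\oF(hv)/\oF(h)\le Cv^{-1/(2\gamma_1)}$, $v\ge1/2$, provides $K$.
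\end{proof}

\begin{lemma}\label{L2}
Let $V_i=f(Y_i)$ be centred and square integrable, let
$\cY_i:=\sigma(Y_l:l\le i)$, and put
$R_i:=m^{-1}\sum_{l=1}^m\EE[V_i\mid\cY_{i-l}]$. Denote by $v_j$ and $r_j$ the
autocovariances of $(V_i)$ and $(R_i)$. For all $m\ge1$ and $s\ge0$,
\[
\sum_{j\in\mathbb Z}(1+|j|)^{-s}r_j^2\le
16\sum_{j\in\mathbb Z}(1+|j|)^{-s}v_j^2 .
\]
\end{lemma}

\begin{proof}
Let $P_i:=\EE[\,\cdot\mid\cY_i]-\EE[\,\cdot\mid\cY_{i-1}]$ and
$V_i^\infty:=\EE[V_i\mid\bigcap_l\cY_l]$. We have the orthogonal expansions
\[
V_i=\sum_{l\ge0}P_{i-l}V_i+V_i^\infty,\qquad
R_i=\sum_{l\ge0}\min(l/m,1)P_{i-l}V_i+V_i^\infty .
\]
On the circle, with normalised Lebesgue measure $dt$, consider
$\Psi(t):=\sum_{l\ge0}e^{\mathrm ilt}P_0V_l$. This is a square integrable
function with values in $L^2(\PP)$, because
$\sum_l\|P_0V_l\|^2\le v_0$. By stationarity, for $j\ge0$,
\[
v_j=\sum_{l\ge0}\langle P_0V_l,P_0V_{l+j}\rangle+\EE V_0^\infty V_j^\infty ,
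\]
and similarly for $r_j$. Let $K_m\ge0$ be the Fej\'er kernel, with Fourier
coefficients $(1-|l|/m)^+$, and let $\mu_\infty$ be the spectral measure of
$(V_i^\infty)$. The spectral measures of $(V_i)$ and $(R_i)$ are therefore
\[
\mu_V=\|\Psi(t)\|^2dt+\mu_\infty,\qquad
\mu_R=\|\Psi(t)-(K_m*\Psi)(t)\|^2dt+\mu_\infty .
\]
Jensen's inequality gives $\|K_m*\Psi\|^2\le K_m*\|\Psi\|^2$. Hence
\[
0\le\mu_R\le2\mu_V+2K_m*\mu_V ,
\]
and the Fourier coefficients of the right side are at most $4|v_j|$ in
modulus. For a positive measure $\mu$ and $u>0$, the sum
$\sum_je^{-u|j|}|\widehat\mu(j)|^2$ is the integral, against
$\mu(dt)\mu(dt')$, of a Poisson kernel evaluated at $t-t'$. That kernel is
positive, so the sum increases with $\mu$. Thus
\[
\sum_je^{-u|j|}r_j^2\le16\sum_je^{-u|j|}v_j^2 .
\]
If $s=0$, let $u\downarrow0$. If $s>0$, integrate against
$e^{-u}u^{s-1}du/\Gamma(s)$.
\end{proof}

\begin{lemma}\label{L3}
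Assume $[\mathcal D_1]$ and $k\rho_{1,n}\to0$. Let $\psi$ be a step function
and $\eta_i:=\psi(X_i/h,Y_i/h)$. Suppose that, for every $j\ge0$,
$k^{-1}\sum_{i=1}^n\eta_i\eta_{i+j}$ tends in probability to a constant
$\kappa_j$. Then $W_n(\psi)$ converges in law to $\mathcal N(0,\varsigma^2)$,
where $\varsigma^2:=\kappa_0+2\sum_{j\ge1}\kappa_j$.
\end{lemma}

\begin{proof}
\emph{Centring both factors.} Write
$\psi(x,y)=\sum_r\lambda_r\ind(x>x_r)\ind(y>y_r)$, and put
\[
U_i^r:=\ind(X_i>hx_r)-\oF(hx_r),\quad V_i^r:=\ind(Y_i>hy_r)-\oG(hy_r),\quad
\phi_i:=\sum_r\lambda_rU_i^rV_i^r .
\]
Then
$W_n(\psi)-k^{-1/2}\sum_i\phi_i=k^{-1/2}\sum_r\lambda_r\oG(hy_r)\sum_iU_i^r$
has variance $O(k\rho_{1,n})=o(1)$. So it suffices to treat
$k^{-1/2}\sum_i\phi_i$. The $\phi_i$ are bounded, $\EE\phi_0^2=O(k/n)$ and
$\EE(\phi_0-\eta_0)^2=o(k/n)$. Hence, using \eqref{joint}, we have for each
$j$
\begin{equation}
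\frac1k\sum_{i=1}^n\phi_i\phi_{i+j}\overset\PP\to\kappa_j,\qquad
|\kappa_j|\le\limsup_n\frac nk\EE|\phi_0\phi_j|\le Ca_jb_j .\label{phij}
\end{equation}
The rest of the argument is symmetric in the two sequences. We may therefore
suppose that $(Y_i)$ is $m_0$-dependent in case (a), and that it has
unpredictable extremes, with $s\ge0$, in case (b). Its extremes are then
unpredictable in both cases.

\emph{Martingale approximation.} Let $\cF_i$ be generated by $\cY_i$ and by
the whole sequence $(X_l)$, and let
$Q_i:=\EE[\,\cdot\mid\cF_i]-\EE[\,\cdot\mid\cF_{i-1}]$. Fix $m$, and define
$R_i^r$ from $V_i^r$ as in Lemma \ref{L2}. Since the two sequences are
independent,
\[
\phi_i=\sum_{l=0}^{m-1}\Big(1-\frac lm\Big)Q_{i-l}\phi_i
+\sum_r\lambda_rU_i^rR_i^r .
\]
The variables $D_i:=\sum_{l=0}^{m-1}(1-l/m)Q_i\phi_{i+l}$ are stationary
martingale differences. For each $l$, the sums $\sum_{i=1}^NQ_{i-l}\phi_i$ and
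$\sum_{i=1}^NQ_i\phi_{i+l}$ differ by at most $2l$ terms, each of $L^2$-norm
at most $\|\phi_0\|$. Therefore
\begin{equation}
\Big\|\sum_{i=1}^N(\phi_i-D_i)\Big\|\le m^2\|\phi_0\|
+\sum_r|\lambda_r|\,\Big\|\sum_{i=1}^NU_i^rR_i^r\Big\| .\label{dec}
\end{equation}
Fix one term of the last sum and drop its superscript, writing $y$ for $y_r$.
The sequences $(U_i)$ and $(R_i)$ are centred and independent, so that
\[
\Big\|\sum_{i=1}^NU_iR_i\Big\|^2\le N\oF(h)\sum_{j\in\mathbb Z}a_{|j|}|r_j| .
\]
For $|j|\le J$ we use
\[
|r_j|\le r_0\le\oG(h)\Big\{\frac1m\sum_{l=1}^m\pi_l(hy)\Big\}^2,
\]
where $\pi_l$ refers to $(Y_i)$. The factor in braces tends to zero as
$n\to\infty$ and then $m\to\infty$. For $|j|>J$, in case (b), the
Cauchy--Schwarz inequality, Lemma \ref{L2} and $|v_j|\le\oG(h)b_{|j|}$ give
\[
\sum_{|j|>J}a_{|j|}|r_j|\le4\oG(h)
\Big\{\sum_{|j|>J}(1+|j|)^sa_{|j|}^2\Big\}^{1/2}
\Big\{\sum_{j\in\mathbb Z}(1+|j|)^{-s}b_{|j|}^2\Big\}^{1/2}.
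\]
The coefficient of $\oG(h)$ depends on neither $m$ nor $n$, and it tends to
zero as $J\to\infty$. In case (a), $\EE[R_j\mid\cY_0]=0$ for $j>m_0$, so this
part of the sum vanishes once $J\ge m_0$. Returning to \eqref{dec}, we obtain
numbers $\epsilon_m\to0$ such that, for each $m$ and all large $n$,
\begin{equation}
\EE\Big\{\sum_{i=1}^N(\phi_i-D_i)\Big\}^2\le\epsilon_m\frac{Nk}{n}
\qquad\text{for every }N\ge m^5 .\label{mart}
\end{equation}

\emph{Quadratic variation.} Form $\lfloor n/\ell\rfloor$ consecutive blocks of
length $\ell:=m^5$ in $\{1,\dots,n\}$. Let $\zeta_b$ and $\Delta_b$ be the
sums of $\phi_i/\sqrt k$ and of $D_i/\sqrt k$ over block $b$. We apply
\eqref{mart} with $N=\ell$ and with $N=\ell\lfloor n/\ell\rfloor$. The
leftover terms are negligible, so
\begin{equation}
\limsup_n\sum_b\EE(\zeta_b-\Delta_b)^2\le\epsilon_m,\qquad
\limsup_n\EE\Big\{\frac1{\sqrt k}\sum_{i=1}^n\phi_i-\sum_b\Delta_b\Big\}^2
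\le\epsilon_m .\label{q1}
\end{equation}
For $0\le j<\ell$, at most $jn/\ell+\ell$ indices $i\le n$ are such that $i$
and $i+j$ do not lie in one block. Expanding $\zeta_b^2$ and using
\eqref{phij}, we get
\begin{equation}
\limsup_n\EE\min\Big(1,\Big|\sum_b\zeta_b^2-\varsigma^2\Big|\Big)
\le C\sum_{j\ge1}\min(j/\ell,1)\,a_jb_j ,\label{q2}
\end{equation}
which tends to zero as $m\to\infty$, by \eqref{ab}. Also, for fixed $m$,
\begin{equation}
\EE\max_b\zeta_b^2\le\Big(\sum_b\EE\zeta_b^4\Big)^{1/2}
\le C(\ell^3/k)^{1/2}\to0 .\label{q3}
\end{equation}
Now let $m=m_n\to\infty$ so slowly that the four expectations in
\eqref{q1}--\eqref{q3} tend to zero. Then $(\Delta_b)$ is a martingale
difference array with $\EE\max_b\Delta_b^2\to0$ and
$\sum_b\Delta_b^2\to\varsigma^2$ in probability. These two properties imply
that $\sum_b\Delta_b$ converges in law to $\mathcal N(0,\varsigma^2)$ (Hall
and Heyde, 1980, Theorem 3.2 and the remarks following it). The second part of
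\eqref{q1} finishes the proof.
\end{proof}

\begin{lemma}\label{L4}
Assume \eqref{ab}, that $\rho_{1,n}+\rho_{2,n}\to0$, and that both sequences
are strongly mixing. Fix $j$, and let $g_i=g^{(n)}(X_i,Y_i,X_{i+j},Y_{i+j})$
satisfy $|g_i|\le C\ind(Z_i>h/2)$. Then
$k^{-1}\sum_{i=1}^n(g_i-\EE g_i)\to0$ in probability.
\end{lemma}

\begin{proof}
The sequence $(X_i,Y_i)$ is strongly mixing, because its coefficients are at
most the sums of those of the two components (Bradley, 2005, Theorem 5.1). Fix
an integer $K$ and form $K$ consecutive blocks of length $\lfloor n/K\rfloor$.
The remaining terms are negligible. Let $\Xi_b$ be $K/k$ times the sum of the
$g_i$ over block $b$. By \eqref{joint} and \eqref{krho},
\[
\EE\Xi_b^2\le C\{1+K(k^{-1}+\rho_{1,n}+\rho_{2,n})\}\le2C
\]
for large $n$, with $C$ independent of $K$. Truncating $\Xi_b$ at $\pm B$
changes it by at most $2C/B$ in $L^1$. By strong mixing, the covariance of the
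truncated variables of two non-adjacent blocks tends to zero. Hence
\[
\limsup_n\EE\Big|\frac1K\sum_{b=1}^K(\Xi_b-\EE\Xi_b)\Big|
\le\frac{4C}B+B\sqrt{\frac3K}.
\]
Let $K\to\infty$ and then $B\to\infty$.
\end{proof}

\begin{lemma}\label{L5}
(a) Let $(X_i)$ be a causal solution of $X_i=M_iX_{i-1}+N_i$, where the pairs
$(M_i,N_i)$ are iid and non-negative. Put $\alpha:=1/\gamma_1$. Assume that
$\oF(x)\sim cx^{-\alpha}$, that $\EE M_0^{\alpha/2}<1$, and that the strong
mixing coefficients $\alpha_j$ decrease geometrically. Then $a_j(t_0)$ and
$\sup_{x\ge t_0}\pi_j(x)$ decrease geometrically, for large $t_0$.

\noindent(b) Let $X_i$ be an increasing function of $\xi_i$, where $(\xi_i)$
is a stationary standard Gaussian sequence with positive one-step prediction
error and correlations $\varrho_j=O(j^{-d})$, $0<d<1$. Then $(X_i)$ has
unpredictable extremes, $\chi_j=0$ for $j\ge1$, $a_j(t_0)=O(j^{-d})$ for large
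$t_0$, and
\[
k\rho_{1,n}\le o(1)+Ckn^{-d}\log(n/k).
\]

\noindent(c) The statements of Remark \ref{Rex}(c) hold.
\end{lemma}

\begin{proof}
(a) Conditioning on the past shows that $a_j(t)\le\sup_{x\ge t}\pi_j(x)$.
Write $X_j=\Lambda X_0+X'$, where $\Lambda:=M_1\cdots M_j$, the pair
$(\Lambda,X')$ is independent of the past, and $0\le X'\le X_j$. Then
\[
\PP(X_j>x\mid X_0,X_{-1},\dots)\le\PP(\Lambda X_0>x/2\mid X_0)+\oF(x/2).
\]
If $\Lambda'$ is an independent copy of $\Lambda$, the first term on the right
has second moment
\[
\PP(\min(\Lambda,\Lambda')X_0>x/2)\le Cx^{-\alpha}
\EE(\Lambda\Lambda')^{\alpha/2}=Cx^{-\alpha}\beta^j,\qquad
\beta:=(\EE M_0^{\alpha/2})^2<1 .
\]
Thus $\pi_j^2(x)\le C\{\beta^j+\oF(x)\}$. The covariance inequality for
bounded variables gives $\pi_j^2(x)\le4\alpha_j/\oF(x)$. Together these yield
$\pi_j^2(x)\le C(\beta^j+\alpha_j^{1/2})$.

(b) Let $\overline\Phi$ be the standard normal tail. Two standard normal
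variables, jointly Gaussian with correlation less than one, both exceed $u$
with probability $o(\overline\Phi(u))$. This gives $\chi_j=0$. Applied to two
copies of $\xi_m$ that are conditionally independent given the past, it gives
$\pi_m(x)\to0$ for every $m\ge1$. For $|\varrho_j|\le1/4$, the normal
comparison inequality (Leadbetter et al., 1983, Theorem 4.2.1) reads
\[
|\Cov(\ind(\xi_0>u),\ind(\xi_j>u'))|\le
C|\varrho_j|\exp\Big\{-\frac{u^2+u'^2}{2(1+|\varrho_j|)}\Big\}.
\]
If $\overline\Phi(u)=\oF(t)$ and $u\ge2$, Mills' ratio turns this into
\[
a_j(t)\le C|\varrho_j|\,u^2\,\oF(t)\,e^{|\varrho_j|u^2}.
\]
In particular $a_j(t_0)=O(j^{-d})$. For $t=h/2$, $u^2$ is of order
$\log(n/k)$. We use the last bound for $j>u^{2/d}$ and the bound $1$
otherwise. By \eqref{krho},
$k\rho_{1,n}\le C\oG(h)u^{2/d}+Ckn^{-d}u^2$, and the first term tends to zero.
The same bound for $(Y_i)$ shows that $\rho_{2,n}\to0$ for every $k$ in Remark
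\ref{Rex}(b). There, $[\mathcal D_1]$ holds with any $s\in(1-2d_2,2d_1-1)$.

(c) Here
$\Cov(\ind(X_0>x),\ind(X_j>y))=\omega_j\{\oF(\max(x,y))-\oF(x)\oF(y)\}$. So
$a_j(t)\le\omega_j$, and $\mu_j$ is $\omega_j$ times the Pareto measure on the
diagonal. The same holds for $(Y_i)$, whence $c_j=\omega_j\omega_j'$.
Conditioning on the renewal process as well as on the past gives
$\pi_m^2(x)\le\omega_m\to0$. Finally, the current value and the time to the
next renewal form a stationary aperiodic Harris chain, which is strongly
mixing.
\end{proof}

\section*{\textbf{References}}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}

\item Beirlant, J., Bardoutsos, A., de Wet, T. and Gijbels, I. (2016). Bias
reduced tail estimation for censored Pareto type distributions.
\emph{Statist. Probab. Lett.} 109, 78--88.

\item Beirlant, J., Guillou, A., Dierckx, G. and Fils-Villetard, A. (2007).
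Estimation of the extreme value index and extreme quantiles under random
censoring. \emph{Extremes} 10, 151--174.

\item Beirlant, J., Worms, J. and Worms, R. (2019). Estimation of the extreme
value index in a censorship framework: asymptotic and finite sample behavior.
\emph{J. Statist. Plann. Inference} 202, 31--56.

\item Bladt, M. (2026). Statistics of multivariate extremes under random
censoring. arXiv:2609.37904.

\item Bladt, M. and Henningsen, T. (2026). Censored heteroscedastic extremes.
arXiv:2608.09736.

\item Bladt, M. and Rodionov, I. (2023). Censored extreme value estimation.
arXiv:2312.10499.

\item Bradley, R.C. (2005). Basic properties of strong mixing conditions. A
survey and some open questions. \emph{Probab. Surv.} 2, 107--144.

\item Brahimi, B., Meraghni, D. and Necir, A. (2015). Gaussian approximation
to the extreme value index estimator of a heavy-tailed distribution under
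random censoring. \emph{Math. Methods Statist.} 24, 266--279. arXiv:1302.1666.

\item Daouia, A., Hachem, J. and Stupfler, G. (2026). Extreme value inference
for heterogeneous heavy-tailed data: a derandomization theory. TSE Working
Paper 1727.

\item Drees, H. (2000). Weighted approximations of tail processes for
$\beta$-mixing random variables. \emph{Ann. Appl. Probab.} 10, 1274--1301.

\item Drees, H. and Rootz\'en, H. (2010). Limit theorems for empirical
processes of cluster functionals. \emph{Ann. Statist.} 38, 2145--2186.

\item Drmota, M. and Tichy, R.F. (1997). \emph{Sequences, Discrepancies and
Applications}. Springer.

\item Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics
of extremes under random censoring. \emph{Bernoulli} 14, 207--227.

\item Gordin, M. and Peligrad, M. (2011). On the functional central limit
theorem via martingale approximation. \emph{Bernoulli} 17, 424--440.

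\item de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An
Introduction}. Springer.

\item Hall, P. and Heyde, C.C. (1980). \emph{Martingale Limit Theory and Its
Application}. Academic Press.

\item Hannan, E.J. (1973). Central limit theorems for time series regression.
\emph{Z. Wahrsch. Verw. Gebiete} 26, 157--170.

\item Hill, B.M. (1975). A simple general approach to inference about the tail
of a distribution. \emph{Ann. Statist.} 3, 1163--1174.

\item Hsing, T. (1991). On tail index estimation using dependent data.
\emph{Ann. Statist.} 19, 1547--1569.

\item Janson, S. (1988). Some pairwise independent sequences for which the
central limit theorem fails. \emph{Stochastics} 23, 439--448.

\item Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed.
Springer.

\item Kulik, R. and Soulier, P. (2011). The tail empirical process for long
memory stochastic volatility sequences. \emph{Stochastic Process. Appl.} 121,
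109--134.

\item Kulik, R. and Soulier, P. (2020). \emph{Heavy-Tailed Time Series}.
Springer.

\item Leadbetter, M.R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes
and Related Properties of Random Sequences and Processes}. Springer.

\item Montgomery, H.L. (1994). \emph{Ten Lectures on the Interface between
Analytic Number Theory and Harmonic Analysis}. American Mathematical Society.

\item Necir, A. (2026). Weighted Gaussian approximations for increments of the
uniform empirical and quantile processes: fixed-endpoint extensions to the
finite-count scale. arXiv:2606.28222.

\item Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated
tail index estimation under random censoring: a unified full-range framework.
arXiv:2605.13650.

\item Peligrad, M. and Wu, W.B. (2010). Central limit theorem for Fourier
transforms of stationary processes. \emph{Ann. Probab.} 38, 2009--2022.

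\item Stupfler, G. (2019). On a relationship between randomly and non-randomly
thresholded empirical average excesses for heavy tails. \emph{Extremes} 22,
749--769.

\end{list}}

\end{document}
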